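\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Asymptotically tight bounds for the submodular secretary\\problem with an exact cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular secretary problem, $n$ candidates are interviewed in random order, each is hired or rejected on the spot, and the hired set is evaluated by a non-negative, possibly non-monotone, submodular function.
Constant competitive ratios are known when \emph{at most} $k$ candidates may be hired.
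We show that these results cannot be strengthened to hiring \emph{exactly} $k$ candidates, even against the best set of size exactly $k$.
Let $1\le k<n$ and $\rho=1-k/n$.
No algorithm that evaluates the function only on candidates who have arrived has a ratio above $2\sqrt{\rho}$, whatever its running time.
This bound is tight up to a constant factor for all $n$ and $k$.
Its leading constant is also tight: we give an algorithm with ratio $(2-o(1))\sqrt{\rho}$ as $\rho\to0$.
\end{abstract}

\section{Introduction}
The classical secretary problem asks for the best of $n$ candidates who are interviewed in uniformly random order, when each decision is immediate and final.
The optimal success probability tends to $1/\rme$~\cite{Dynkin63}.
Kleinberg~\cite{Kleinberg05} considered $k$ positions and an additive objective.
Bateni, Hajiaghayi, and Zadimoghaddam~\cite{BHZ13} and Gupta et al.~\cite{GRST10} replaced the additive objective with a function $f\colon 2^V\to\R_{\ge0}$ on the set $V$ of candidates that is \emph{submodular}, meaning that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$.
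Such a function need not be monotone, so an additional member can lower the value of a team.

Fujii~\cite{Fujii19} gave a simple $0.107$-competitive algorithm for this problem.
It runs a classical secretary rule on the marginal gains in each of $k$ time segments.
It guards against non-monotonicity in two ways: it refuses a candidate whose gain is negative, and it hires no candidate with probability above $1/\rme$.
Both leave positions vacant.

In this study, we ask whether such a guarantee can be improved so that every position is filled.
This requirement arises when an institution has to meet a quota, or when a filter on a data stream may discard only a prescribed number of items.
It costs nothing for monotone objectives.
It costs at most a constant factor in the offline approximation ratio for non-monotone objectives~\cite{BFNS14}.
We show that it can cost a polynomial factor in the secretary setting, and we determine this factor.

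We call an algorithm \emph{exact} if it always hires exactly $k$ candidates.
For $1\le k<n$, the competitive ratio of an exact algorithm with output $S$ is
\begin{equation*}
	\inf_f\frac{\E[f(S)]}{\OPT},\qquad \OPT=\max_{X\subseteq V,\ |X|=k}f(X).
\end{equation*}
The infimum is over non-negative submodular functions with $\OPT>0$, and the expectation is over the order and the coins of the algorithm.
Note that the benchmark also has to fill every position.
We write $\alpha^*(n,k)$ for the supremum of this ratio over all exact algorithms.

\subsection{Related work}
When at most $k$ candidates may be hired, the first constant ratios for non-monotone objectives are due to Gupta et al.~\cite{GRST10} and Bateni et al.~\cite{BHZ13}.
Fujii~\cite{Fujii19} obtained $0.107$, building on~\cite{BHZ13,FNS11}.
The best bounds that we know of are by Abdi et al.~\cite{ABHKM26}.
They achieve $0.32337$ for every $k$, and they show that the optimal ratio for large $k$ is above $1/\rme$ and at most $0.497053$.
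They also prove an upper bound of $1/\rme-1/(2\rme^2)$ for partition matroids.
All of these results allow vacancies, and all of these upper bounds are constants.
We are not aware of an earlier study of the non-monotone secretary problem in which vacancies are forbidden.

Offline, the exact cardinality constraint was studied by Lee et al.~\cite{LMNS09}, Vondr\'ak~\cite{Vondrak13}, and Buchbinder et al.~\cite{BFNS14}.
The last of these gives a $0.356$-approximation for every $k$.
An offline algorithm can assume $k\le n/2$ by passing to the function $X\mapsto f(V\setminus X)$.
A secretary algorithm cannot use this reduction, because it cannot evaluate sets that contain future candidates.
For the bases of a general matroid, Vondr\'ak~\cite{Vondrak13} ruled out a constant offline ratio with polynomially many queries.
Our bounds concern uniform matroids and allow any number of queries.

\subsection{Our result}
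Let $r=n-k$ be the number of candidates to be rejected, and let $\rho=r/n$.
We prove that for all $1\le k<n$,
\begin{equation*}
	\max\left\{\frac{\sqrt\rho}{20},\ 2\sqrt\rho-30\rho^{3/4}\right\}\ \le\ \alpha^*(n,k)\ \le\ 2\sqrt\rho
\end{equation*}
(Theorems~\ref{thm:hard}, \ref{thm:all}, and~\ref{thm:sharp}).
Thus the optimal ratio is $\Theta(\sqrt{1-k/n})$, and it is $(2-o(1))\sqrt\rho$ as $\rho\to0$, uniformly in $r$.
For example, it is below $1/\rme$ when $k\ge0.97n$, and it is $(2-o(1))/\sqrt n$ when $k=n-1$.
The upper bound allows unlimited computation, while the algorithms make polynomially many queries.

We do not change the known bounds on the ratio when at most $k$ candidates may be hired, but we show that vacancies are unavoidable there.
For $k=n-1$, every constant-competitive algorithm leaves $\Omega(n)$ positions vacant in expectation on some instance whose optimal solutions leave none (Theorem~\ref{thm:vacancy}).
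We also show that an exact algorithm that only compares the marginal gains seen on arrival, as Fujii's algorithm does, has ratio at most $2\rho$ (Theorem~\ref{thm:gain}).
Hence filling the vacancies of that algorithm without further information about $f$ cannot reach the optimal order.

The hard instance is short to describe.
It hides one harmful candidate in a function that agrees with the cardinality on all sets that are not nearly full.
Hiding a planted structure behind a function of the cardinality is a familiar device in query lower bounds~\cite{FMV11,SF11}.
Most of our work goes into showing that, asymptotically, no instance is harder.

The analysis uses several earlier ideas.
Testing whether the newest candidate belongs to a set computed from all arrivals, and exposing the order backwards, follows Kesselheim et al.~\cite{KRTV13,KT17}.
Letting the arrival order supply the randomness in a sampling lemma of Buchbinder et al.~\cite{BFNS14} follows Fujii~\cite{Fujii19}.
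These ideas lead to the leading constant $\sqrt2$.
To obtain $2$, we bound how much of an optimal solution can be hidden from the algorithm at each step (Lemma~\ref{lem:hidden}).
This bound is similar in spirit to the rate bound for priority encoding transmission~\cite{ABELS96}, and its proof compares minimizers of submodular functions in the manner of Topkis~\cite{Topkis78}.

\section{Preliminaries}
The algorithm knows $n=|V|$ and $k$, where $1\le k<n$.
The candidates arrive in a uniformly random order $v_1,\dots,v_n$.
When $v_i$ arrives, the algorithm may query $f$ on any subsets of $V_i=\{v_1,\dots,v_i\}$, and then it must hire or reject $v_i$.
Ties are broken by a total order on $V$ that is independent of the arrival order.
Such an order can be generated by giving each arrival a random priority, and we regard it as fixed.

We write $X+w=X\cup\{w\}$, $X-w=X\setminus\{w\}$, and $x^+=\max\{x,0\}$.
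For a set function $h$, let $h(D|X)=h(X\cup D)-h(X)$ and $h(w|X)=h(\{w\}|X)$.
If $h$ is non-negative and submodular, then it is subadditive, that is, $h(X\cup Y)\le h(X)+h(Y)$.
Moreover, for disjoint $X$ and $D$,
\begin{equation}\label{eq:basic}
	\sum_{w\in D}h(w|X)\ \ge\ h(D|X)\ \ge\ -h(X).
\end{equation}

\section{The hard instances}
In this section, we prove the impossibility results.
Fix $t\in(0,1]$ and let $\psi(x)=(x-(1-t)n)^+/t$.
For $z\in V$, define
\begin{equation}\label{eq:instance}
	f_z(S)=|S|-\one[z\in S]\,\psi(|S|)=
	\begin{cases}
		|S| & \text{if } z\notin S,\\[2pt]
		\min\left\{|S|,\ \frac{1-t}{t}(n-|S|)\right\} & \text{if } z\in S.
	\end{cases}
\end{equation}
Every member of a team contributes one unit, but $z$ ruins a team that contains almost everyone.

\begin{lemma}\label{lem:instance}
	The function $f_z$ is non-negative and submodular.
	Suppose that $t^2n\ge1$ and that an algorithm rejects at most $t^2n$ candidates in expectation on each $f_z$.
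	If $z$ is uniformly random, then the algorithm hires $z$ with probability at least $1-t-2t^2$.
\end{lemma}

\begin{proof}
	Non-negativity is clear from \eqref{eq:instance}.
	For $z\notin S$ we have $f_z(z|S)=1-\psi(|S|+1)$.
	For $v\notin S+z$ we have $f_z(v|S)=1-\one[z\in S](\psi(|S|+1)-\psi(|S|))$.
	Since $\psi$ is non-decreasing and convex, both expressions are non-increasing in $S$.
	Hence $f_z$ is submodular.

	Let $\ell=\lfloor(1-t)n\rfloor$, and let $H$ be the set of candidates hired among the first $\ell$ arrivals.
	Every query $X$ made up to that point has answer $|X|$, so $H$ is independent of $z$.
	Therefore
	\begin{equation*}
		\Pr(z\in H)=\frac{\E[|H|]}{n}\ge\frac{\ell-t^2n}{n}\ge1-t-\frac1n-t^2\ge1-t-2t^2.\qedhere
	\end{equation*}
\end{proof}

\begin{theorem}\label{thm:hard}
	For all $1\le k<n$, we have $\alpha^*(n,k)\le2\sqrt\rho$.
\end{theorem}

\begin{proof}
	Take $t=\sqrt\rho$, so that an exact algorithm rejects $t^2n=r\ge1$ candidates.
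	Every $f_z$ has $\OPT=k$.
	Since $k=(1-t^2)n$, we have $\psi(k)=(1-t)n=k/(1+t)$.
	For uniformly random $z$, Lemma~\ref{lem:instance} gives
	\begin{equation*}
		\E[f_z(S)]=k-\frac{k}{1+t}\Pr(z\in S)\le k-\frac{k}{1+t}(1+t)(1-2t)=2tk.
	\end{equation*}
	Hence the same bound holds for some fixed $z$.
\end{proof}

The same instance limits how many candidates can be hired when vacancies are allowed.

\begin{theorem}\label{thm:vacancy}
	Let $1\le k<n$ and $n-k\le d\le n$.
	Suppose that an algorithm hires at most $k$ candidates, and that it hires at least $n-d$ in expectation whenever all maximizers of $f$ over $\{X:|X|\le k\}$ have size $k$.
	Then its competitive ratio against $\max_{|X|\le k}f(X)$ is at most $2\sqrt{d/n}+2d/n$.
\end{theorem}

\begin{proof}
	Take $t=\sqrt{d/n}$.
	The maximum of $f_z$ over $\{X:|X|\le k\}$ is $k$, and only sets of size $k$ attain it.
	So the algorithm rejects at most $t^2n$ candidates in expectation on each $f_z$.
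	By \eqref{eq:instance}, its output satisfies $f_z(S)\le k\,\one[z\notin S]+\frac{1-t}{t}(n-|S|)$.
	For uniformly random $z$, Lemma~\ref{lem:instance} gives
	\begin{equation*}
		\E[f_z(S)]\le(t+2t^2)k+t(1-t)n\le(2t+2t^2)k,
	\end{equation*}
	where we used $(1-t)n\le n-d\le k$.
\end{proof}

In particular, ratio $\alpha$ requires $d\ge\alpha^2n/16$, however close $k$ is to $n$.

Next, let $x_i$ be the marginal gain of $v_i$ with respect to the set hired before it.
We call an algorithm \emph{gain-comparing} if all it learns about $f$ by step $i$ is the outcomes of comparisons among $0,x_1,\dots,x_i$.
The algorithm of~\cite{Fujii19} is of this type.

\begin{theorem}\label{thm:gain}
	Every exact gain-comparing algorithm has competitive ratio at most $2\rho$.
\end{theorem}

\begin{proof}
	For $\eta>0$, let $h(S)=\eta(n^2-|S|^2)$ and $h_z(S)=h(S)+\one[z\notin S]$.
	These functions are non-negative and submodular, and $h_z$ has $\OPT\ge1$.
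	Fix the order and the coins, and run the algorithm on $h$.
	Call $i$ \emph{blind} if $v_i$ is hired and either $i=1$ or $v_{i-1}$ is hired.
	At least $n-2r$ indices are blind.

	The gain with respect to a set $S$ is $-\eta(2|S|+1)$.
	So at a blind index $i$, the gain $x_i$ is strictly smaller than each of $0,x_1,\dots,x_{i-1}$.
	If we replace $h$ with $h_z$ for $z=v_i$, the earlier gains do not change and $x_i$ decreases by one.
	All comparisons up to step $i$ have the same outcomes, so $z$ is hired.
	Thus a uniformly random $z$ is rejected with probability at most $2\rho$, and $\E[h_z(S)]\le2\rho+\eta n^2$.
	Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Algorithm and analysis}
In this section, we show that Theorem~\ref{thm:hard} is asymptotically tight.

The hard instance suggests saving all rejections for the end, when a harmful candidate can be recognized.
Our algorithm has two integer parameters $m$ and $K$ with $r<m$ and $r\le K\le n-m$.
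It hires the first $n-m$ candidates.
After that, it ranks all arrived candidates by the value that remains when they alone are left out, and it \emph{flags} the newest candidate if that candidate is among the top $K$.
Flagged candidates are rejected while rejections remain.
The unused rejections are spent on the last arrivals.

The details are in Algorithm~\ref{alg:main}.
It never rejects more than $r$ candidates or hires more than $k$, so it is exact.
It makes at most $mn$ queries and only compares their answers.

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithm}[t]
	\caption{The leave-one-out algorithm}\label{alg:main}
	\begin{algorithmic}[1]
		\REQUIRE Candidates $v_1,\dots,v_n$ in random order, and parameters $m$ and $K$.
		\STATE $S\gets\emptyset$.
		\FOR{$i=1,\dots,n$}
			\STATE Flag $v_i$ if $n-m<i\le k$ and $v_i$ is one of the $K$ elements $w\in V_i$ with the largest $f(V_i-w)$.
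			\IF{$r$ candidates have already been rejected}
				\STATE $S\gets S+v_i$.
			\ELSIF{$|S|<k$ and $v_i$ is not flagged}
				\STATE $S\gets S+v_i$.
			\ENDIF
		\ENDFOR
		\STATE \textbf{return} $S$.
	\end{algorithmic}
\end{algorithm}

We need two known sampling lemmas.
In both, $h\colon2^V\to\R_{\ge0}$ is submodular, and the elements of the random set $R$ may be arbitrarily correlated.

\begin{lemma}[{Lemma 2.2 of~\cite{FMV11}}]\label{lem:fmv}
	If $R\subseteq X$ contains each element of $X$ with probability $q$, then $\E[h(R)]\ge(1-q)h(\emptyset)+q\,h(X)$.
\end{lemma}

\begin{lemma}[{Lemma 2.2 of~\cite{BFNS14}}]\label{lem:bfns}
	If $R$ contains each element with probability at most $q$, then $\E[h(R)]\ge(1-q)h(\emptyset)$.
\end{lemma}

We analyze the rejected set, and we read the order backwards.
Let $g(X)=f(V\setminus X)$, which is non-negative and submodular.
Let $S^*$ be an optimal solution and $O=V\setminus S^*$, so that $|O|=r$ and $g(O)=\OPT$.
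Put
\begin{equation*}
	u_j=v_{n+1-j},\qquad U_j=\{u_1,\dots,u_j\},\qquad \mu_j=\E[g(U_j)],\qquad p=\frac{m}{n-m}.
\end{equation*}
For $j\le m$, each element belongs to $U_j$ with probability $j/n\le p$.
The sequence $(\mu_j)$ is concave, because $\mu_{j+1}-\mu_j=\E[g(u_{j+1}|U_j)]\le\E[g(u_{j+1}|U_{j-1})]=\mu_j-\mu_{j-1}$.
As $\mu_0\ge0$, it follows that
\begin{equation}\label{eq:concave}
	\mu_j\ge\frac jr\mu_r\quad(j\le r),\qquad\qquad\mu_j\le\frac jr\mu_r\quad(j\ge r).
\end{equation}

For $|U|\le m$, let $C(U)$ consist of the $K$ elements $w\notin U$ with the largest $g(w|U)$, and let
\begin{equation*}
	G(U)=\sum_{w\in C(U)}g(w|U)^+=\max_{D\subseteq V\setminus U,\ |D|\le K}\ \sum_{w\in D}g(w|U)^+.
\end{equation*}
Then $u_j$ is flagged if and only if $r<j\le m$ and $u_j\in C(U_{j-1})$.
For $r\le j\le m$, let $B_j$ consist of $U_r$ and the flagged elements of $U_j$.
Define
\begin{equation*}
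	b_j=\E[g(B_j)],\qquad\beta=\max_{r\le j\le m}b_j,\qquad a_j=\E\Bigg[\sum_{w\in C(U_j)}g(w|B_j)^+\Bigg],\qquad A=\sum_{j=r}^{m-1}a_j.
\end{equation*}
We have $b_r=\mu_r$.
Since $B_j\subseteq U_j$, submodularity gives
\begin{equation}\label{eq:Ga}
	\E[G(U_j)]\le a_j.
\end{equation}
The next lemma shows that the algorithm collects almost all of two quantities: the value $\mu_r$ of rejecting the last $r$ arrivals, and the gain $A/n$ from the flagged candidates.

\begin{lemma}\label{lem:value}
	The output $S$ of Algorithm~\ref{alg:main} satisfies $\E[f(S)]\ge(1-p-Kp/r)\beta$.
	Moreover, $(1+p)\beta\ge\mu_r+A/n$.
\end{lemma}

\begin{proof}
	Let $r\le j<m$.
	Given $u_1,\dots,u_j$, the element $u_{j+1}$ is uniform on $V\setminus U_j$.
	Applying \eqref{eq:basic} to the elements $w\in C(U_j)$ with $g(w|B_j)<0$, we obtain
	\begin{equation*}
		b_{j+1}-b_j=\frac1{n-j}\E\Bigg[\sum_{w\in C(U_j)}g(w|B_j)\Bigg]\ge\frac{a_j-b_j}{n-j}\ge\frac{a_j}n-\frac\beta{n-m}.
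	\end{equation*}
	Summing over $r\le j<m$ gives $\beta\ge b_m\ge\mu_r+A/n-p\beta$, which is the second claim.
	Summing from an index that attains $\beta$ gives $b_m\ge(1-p)\beta$.

	Let $N_j$ be the number of flagged elements among $u_{j+1},\dots,u_m$.
	Whatever $u_1,\dots,u_j$ are, $u_{j+1}$ is flagged with probability exactly $K/(n-j)$.
	Applying this successively to the later indices shows that $N_j$ is independent of $(u_1,\dots,u_j)$.
	It also shows that $\E[N_j]\le Kp$.
	Put $\gamma=Kp/r$ and $q_r=1-\gamma$, and let $q_j=\Pr(N_j<r)$ for $r<j\le m$.
	By Markov's inequality and the monotonicity of $N_j$, we have $q_r\le q_{r+1}\le\dots\le q_m=1$.

	Let $T=V\setminus S$.
	For $j>r$, the element $u_j$ belongs to $T$ if and only if it is flagged and $N_j<r$.
	Also, $T\cap U_r=U_{(r-N_r)^+}$.
	We add the remaining elements of $T$ to $T\cap U_r$ in increasing order of $j$.
	Since $T\cap U_{j-1}\subseteq B_{j-1}$, submodularity yields
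	\begin{equation*}
		f(S)=g(T)\ge g\big(U_{(r-N_r)^+}\big)+\sum_{j=r+1}^m\one[N_j<r]\,\big(g(B_j)-g(B_{j-1})\big).
	\end{equation*}
	By the independence above and \eqref{eq:concave}, the first term has expectation at least $(1-\E[N_r]/r)\mu_r\ge q_rb_r$.
	The $j$th summand has expectation $q_j(b_j-b_{j-1})$.
	Summation by parts now gives
	\begin{equation*}
		\E[f(S)]\ge b_m-\sum_{j=r}^{m-1}(q_{j+1}-q_j)b_j\ge b_m-\gamma\beta\ge(1-p-\gamma)\beta.\qedhere
	\end{equation*}
\end{proof}

This is enough to determine the order of the optimal ratio.

\begin{theorem}\label{thm:all}
	For all $1\le k<n$, there is an exact algorithm that makes polynomially many queries and has competitive ratio at least $\sqrt\rho/20$.
\end{theorem}

\begin{proof}
	First suppose that $\rho\le1/100$.
	We run Algorithm~\ref{alg:main} with $K=r$ and $m=\lfloor\sqrt{2rn}\rfloor$.
	Then $p\le1/6$ and $(m-r)/n\ge\sqrt{2\rho}-2\rho\ge1.2\sqrt\rho$, and the parameters are admissible.
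	For $r\le j<m$, we combine \eqref{eq:Ga}, \eqref{eq:basic} for $D=O\setminus U_j$, Lemma~\ref{lem:bfns} for $g(O\cup\cdot)$, and \eqref{eq:concave} to get
	\begin{equation}\label{eq:crude}
		a_j\ge\E[G(U_j)]\ge\E[g(U_j\cup O)-g(U_j)]\ge(1-p)\OPT-\frac jr\mu_r.
	\end{equation}
	Since $\sum_{j<m}j/r\le m^2/(2r)\le n$, we obtain $\mu_r+A/n\ge(1-p)\frac{m-r}n\OPT$.
	By Lemma~\ref{lem:value}, the ratio is at least
	\begin{equation*}
		\frac{(1-2p)(1-p)}{1+p}\cdot\frac{m-r}n\ge\frac{10}{21}\cdot1.2\sqrt\rho\ge\frac{\sqrt\rho}2.
	\end{equation*}

	Next suppose that $1/100<\rho<15/16$.
	We hire the first $k$ candidates and argue as in the analysis of a random set in~\cite{FMV11}.
	Given $\ell=|S\cap S^*|$, the sets $S\cap S^*$ and $S\setminus S^*$ are independent, and each is uniform among the subsets of its size in $S^*$ and $O$, respectively.
	Applying Lemma~\ref{lem:fmv} to the first and Lemma~\ref{lem:bfns} to the second gives
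	\begin{equation*}
		\E[f(S)\mid\ell]\ge\frac\ell k\left(1-\frac{k-\ell}r\right)\OPT.
	\end{equation*}
	For fixed $x\in S^*$ and $y\in O$, the coefficient equals $\Pr(x\in S,\,y\notin S\mid\ell)$.
	Its expectation is therefore $kr/(n(n-1))\ge\rho(1-\rho)$, which is at least $\sqrt\rho/20$ in this range.

	Finally suppose that $\rho\ge15/16$, so that $k\le n/16$ and $n\ge16$.
	When at most $k$ candidates may be hired, there is a $0.107$-competitive algorithm with polynomially many queries for every non-negative submodular function and every $k$ (\cite{Fujii19}; see also \cite[Theorem~1.5]{ABHKM26}).
	Let $\ell=\lceil n/4\rceil$, and run such an algorithm on the first $n-\ell$ arrivals.
	By Lemma~\ref{lem:fmv}, its output $S'$ satisfies
	\begin{equation*}
		\E[f(S')]\ge0.107\,\E[f(S^*\cap V_{n-\ell})]\ge0.107\,(1-\ell/n)\,\OPT.
	\end{equation*}
	We fill the vacancies at $k-|S'|$ uniformly random positions among the last $\ell$.
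	Given the first phase, each remaining candidate is hired with probability at most $k/\ell\le1/4$.
	By Lemma~\ref{lem:bfns} for $f(S'\cup\cdot)$, the ratio is at least $0.107\cdot\frac{11}{16}\cdot\frac34>\frac1{20}$.
\end{proof}

As $\rho\to0$, the first case of this proof gives the leading constant $\sqrt2$.
The loss is in \eqref{eq:crude}, which measures the elements of $O$ against $U_j$.
A flagged element in fact earns its marginal value against the much smaller set $B_j$.
To exploit this, we have to bound the value of the part of $O$ that is hidden from the list $C(U_j)$.

For $|U|\le m$, let $\tau(U)=G(U)/K$.
Every $w\notin U\cup C(U)$ satisfies $g(w|U)\le\tau(U)$.
By submodularity and the second expression for $G$, the threshold $\tau(U)$ is non-increasing in $U$.
For $\theta\ge0$ and any $U\subseteq V$, define
\begin{equation}\label{eq:potential}
	\Phi_\theta(U)=\min\big\{g(X)+\theta\,|O\setminus X|\ :\ U\subseteq X\subseteq U\cup O\big\}.
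\end{equation}
The minimized function is submodular, so its minimizers are closed under union and there is a largest one.
If $X$ and $X'$ are feasible for $U$ and $U'$, then $X\cup X'$ and $X\cap X'$ are feasible for $U\cup U'$ and $U\cap U'$.
Hence $\Phi_0$ is a non-negative submodular function.

Let $X(U)$ and $Y(U)$ be the largest minimizers in \eqref{eq:potential} for $\theta=\tau(U)$ and $\theta=3\tau(U)$, respectively.
Our potential is $\Phi(U)=\Phi_{3\tau(U)}(U)$.
The definitions give
\begin{equation}\label{eq:sandwich}
	g(X(U))\le\Phi(U)\le g(U\cup O),\qquad\Phi_0(U)\le\Phi(U)\le\Phi_0(U)+3r\tau(U),\qquad\Phi_0(U)\le g(U).
\end{equation}
If $o\in O\setminus X(U)$, the maximality of $X(U)$ implies $g(o|U)\ge g(o|X(U))>\tau(U)$.
Therefore
\begin{equation}\label{eq:visible}
	O\setminus X(U)\subseteq C(U),
\end{equation}
and we may regard $X(U)\cap O$ as the hidden part of $O$.
The next lemma controls how this part changes when we add an element that interacts weakly with $O$.

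\begin{lemma}\label{lem:stable}
	Let $|U|<m$ and $u\notin U\cup O$.
	If $g(u|U)-g(u|U\cup O)\le2\tau(U)$, then $X(U+u)-u\subseteq Y(U)$.
\end{lemma}

\begin{proof}
	Write $\tau=\tau(U)$, $X=X(U+u)-u$, and $Y=Y(U)$.
	Both $X$ and $Y$ lie between $U$ and $U\cup O$.
	Let $J=X\cap Y$ and $D=X\setminus Y\subseteq O$, and suppose that $D\ne\emptyset$.
	The set $J+u$ is feasible in the problem that defines $X(U+u)=(J+u)\cup D$.
	Hence $g(D|J+u)\le\tau(U+u)|D|\le\tau|D|$.
	By submodularity,
	\begin{align*}
		g(D|Y)\le g(D|J)&=g(D|J+u)+g(u|J)-g(u|X)\\
		&\le\tau|D|+g(u|U)-g(u|U\cup O)\ \le\ 3\tau|D|.
	\end{align*}
	So $Y\cup D$ is also a minimizer for $\Phi_{3\tau}(U)$, which contradicts the maximality of $Y$.
\end{proof}

Let $\phi_j=\E[\Phi(U_j)]$, and let $z_j=\E[g(X(U_j)\cap O)]$ be the expected value of the hidden part.
We show that, up to a small error, $z_j$ is at most the intercept at zero of the line through $(j-1,\phi_{j-1})$ and $(j,\phi_j)$.

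\begin{lemma}\label{lem:hidden}
	For $r<j\le m$, we have $z_j\le j\phi_{j-1}-(j-1)\phi_j+p\,(3a_{j-1}+2\mu_{j-1}+2\,\OPT)$.
\end{lemma}

\begin{proof}
	Fix $U$ with $|U|=j-1$, and write $\tau=\tau(U)$ and $Y=Y(U)$.
	For $u\notin U$, the set $Y+u$ is feasible for $U+u$, and $\tau(U+u)\le\tau$.
	Hence
	\begin{equation*}
		\Phi(U+u)-\Phi(U)\le g(u|Y).
	\end{equation*}
	For $u\notin U\cup O$, put $X_u=X(U+u)-u$ and $\delta_u=g(u|U)-g(u|U\cup O)$.
	We bound $g(u|Y)$ in three cases.
	\begin{itemize}
		\item If $u\in O\setminus U$, then $g(u|Y)\le g(u|U)^+$. These bounds sum to at most $G(U)$, because $|O|\le K$.
		\item If $u\notin U\cup O$ and $\delta_u\le2\tau$, then $g(u|Y)\le g(u|X_u)$ by Lemma~\ref{lem:stable}.
		\item If $u\notin U\cup O$ and $\delta_u>2\tau$, then $g(u|Y)\le g(u|X_u)+\delta_u$, because $U\subseteq Y$ and $X_u\subseteq U\cup O$.
	\end{itemize}
	Let $R$ be the set of elements in the third case.
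	Each of them has $\delta_u\le2(\delta_u-\tau)$, so
	\begin{equation*}
		\sum_{u\in R}\delta_u\le2\sum_{u\in R}\big(g(u|U)-\tau\big)-2\sum_{u\in R}g(u|U\cup O)\le2G(U)+2g(U\cup O).
	\end{equation*}
	The last step uses \eqref{eq:basic} and the fact that $g(u|U)\le\tau$ outside $C(U)$.
	Adding the three cases, we obtain
	\begin{equation*}
		\sum_{u\notin U}\big(\Phi(U+u)-\Phi(U)\big)\le\sum_{u\notin U\cup O}g(u|X_u)+3G(U)+2g(U\cup O).
	\end{equation*}
	Now set $U=U_{j-1}$, multiply by $j/(n-j+1)$, and take expectations.
	This factor is at most $p$.
	Using \eqref{eq:Ga} and $g(U\cup O)\le g(U)+\OPT$, we get
	\begin{equation}\label{eq:drift}
		j(\phi_j-\phi_{j-1})\le j\,\E\big[\one[u_j\notin O]\,g(u_j|X(U_j)-u_j)\big]+p\,(3a_{j-1}+2\mu_{j-1}+2\,\OPT).
	\end{equation}

	Given the set $U_j$, the element $u_j$ is uniform on $U_j$, and $X(U_j)$ is determined.
	So the first term on the right of \eqref{eq:drift} equals
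	\begin{equation*}
		\E\Bigg[\sum_{u\in U_j\setminus O}g(u|X(U_j)-u)\Bigg]\le\E\big[g(X(U_j))-g(X(U_j)\cap O)\big]\le\phi_j-z_j.
	\end{equation*}
	For the first inequality, add the elements of $U_j\setminus O=X(U_j)\setminus O$ to $X(U_j)\cap O$ one at a time and use submodularity.
	The second inequality follows from \eqref{eq:sandwich}.
	Substituting this into \eqref{eq:drift} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sharp}
	Suppose that $\rho\le10^{-4}$.
	With $m=2\lfloor\sqrt{rn}\rfloor-1$ and $K=\lceil r\rho^{-1/4}\rceil$, Algorithm~\ref{alg:main} has competitive ratio at least $2\sqrt\rho-30\rho^{3/4}$.
\end{theorem}

For $\rho>10^{-4}$ this quantity is negative, so it is a lower bound on $\alpha^*(n,k)$ for all $1\le k<n$.

\begin{proof}
	Let $\varepsilon=\rho^{1/4}\le1/10$ and $s=\lfloor\sqrt{rn}\rfloor-1$, so that $m=2s+1$.
	Since $\sqrt{rn}=\varepsilon^2n\ge100r$, we have
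	\begin{equation}\label{eq:parameters}
		s>r,\qquad s(s+1)\le rn,\qquad\varepsilon^2n-2\le s\le\varepsilon^2n,\qquad\frac{2s}n\le p\le3\varepsilon^2,\qquad\frac1\varepsilon\le\frac Kr\le\frac{1.1}\varepsilon.
	\end{equation}
	In particular, $r<m$ and $r\le K\le n-m$.

	Let $r<j\le2s$ and $D=O\setminus X(U_j)$.
	By \eqref{eq:visible}, \eqref{eq:basic}, and subadditivity,
	\begin{equation*}
		\sum_{w\in C(U_j)}g(w|B_j)^+\ge g(B_j\cup D)-g(B_j)\ge g(B_j\cup O)-g(X(U_j)\cap O)-g(B_j).
	\end{equation*}
	Each element belongs to $B_j\subseteq U_j$ with probability at most $p$.
	Lemma~\ref{lem:bfns} for $g(O\cup\cdot)$ therefore gives $a_j\ge(1-p)\OPT-z_j-\beta$.
	Summing over $j$, we obtain
	\begin{equation}\label{eq:A}
		A\ge(2s-r-2ps)\OPT-2s\beta-\sum_{j=r+1}^{2s}z_j.
	\end{equation}

	We next bound the last sum.
	By \eqref{eq:concave}, we have $2\sum_{j=r+1}^{2s}\mu_{j-1}\le4s^2\mu_r/r\le4n\mu_r$.
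	Hence Lemma~\ref{lem:hidden} gives
	\begin{equation}\label{eq:z}
		\sum_{j=r+1}^{2s}z_j\le I+3pA+4pn\mu_r+4ps\,\OPT,
	\end{equation}
	where
	\begin{equation*}
		I=\sum_{j=r+1}^{2s}\big(j\phi_{j-1}-(j-1)\phi_j\big)=(r+1)\phi_r+2\sum_{j=r+1}^{2s-1}\phi_j-(2s-1)\phi_{2s}.
	\end{equation*}
	Let $\lambda_j=\E[\Phi_0(U_j)]$.
	For $r\le j\le2s$, it follows from \eqref{eq:sandwich}, \eqref{eq:Ga}, \eqref{eq:concave}, and $r/K\le\varepsilon$ that
	\begin{equation*}
		\phi_r\le\mu_r+\OPT,\qquad\lambda_j\le\phi_j\le\lambda_j+3\varepsilon a_j,\qquad0\le\lambda_j\le\frac jr\mu_r.
	\end{equation*}
	Given $U_j$, each other element belongs to $U_{2s}$ with probability $(2s-j)/(n-j)\le p$.
	Lemma~\ref{lem:bfns} for $\Phi_0(U_j\cup\cdot)$ then gives $\lambda_j-\lambda_{2s}\le p\lambda_j$.
	Combining these bounds, we have
	\begin{align}
		I&\le(r+1)(\mu_r+\OPT)+6\varepsilon A+2\sum_{j=r+1}^s\lambda_j+2\sum_{j=s+1}^{2s-1}(\lambda_j-\lambda_{2s})\nonumber\\
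		&\le(r+1)\OPT+6\varepsilon A+\frac{\mu_r}r\big(s(s+1)+3ps(s-1)\big)\nonumber\\
		&\le(r+1)\OPT+6\varepsilon A+(1+3p)n\mu_r.\label{eq:I}
	\end{align}

	Substituting \eqref{eq:z} and \eqref{eq:I} into \eqref{eq:A} and dividing by $n$ yields
	\begin{equation*}
		(1+6\varepsilon+7p)\left(\mu_r+\frac An\right)+\frac{2s}n\beta\ \ge\ \frac{2s-2r-1-6ps}n\,\OPT.
	\end{equation*}
	By Lemma~\ref{lem:value} and \eqref{eq:parameters}, the left side is at most $\big((1+6\varepsilon+7p)(1+p)+p\big)\beta\le(1+9\varepsilon)\beta$.
	Since $1/n\le r/n=\varepsilon^4$, the right side is at least $(2\varepsilon^2-25\varepsilon^4)\OPT\ge2\varepsilon^2(1-2\varepsilon)\OPT$.
	Finally, $p+Kp/r\le4\varepsilon$, so Lemma~\ref{lem:value} gives
	\begin{equation*}
		\E[f(S)]\ge(1-4\varepsilon)\beta\ge2\varepsilon^2\,\frac{(1-4\varepsilon)(1-2\varepsilon)}{1+9\varepsilon}\,\OPT\ge2\varepsilon^2(1-15\varepsilon)\OPT=\big(2\sqrt\rho-30\rho^{3/4}\big)\OPT.\qedhere
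	\end{equation*}
\end{proof}

\end{document}
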